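\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newcommand{\spn}{\textsc{spn}}
\newcommand{\spns}{\textsc{spn}s}
\newcommand{\map}{\textsc{map}}
\newcommand{\np}{\textsc{np}}
\newcommand{\seth}{\textsc{seth}}
\newcommand{\amap}{\operatorname{amap}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Limits of Improving Max-Product and \\ Argmax-Product in Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far two standard algorithms for maximum a posteriori inference in
sum-product networks can be improved. Max-product approximates the mode of a
mixture of $m$ product distributions within a factor $m$. We show that, over
arbitrary finite domains, the best polynomial-time factor is $\Theta(m/\log m)$.
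The lower bound assumes that the clique problem has no randomized
fixed-parameter algorithm. We then ask whether the accuracy of argmax-product,
which takes quadratic time, can be had faster. Under the randomized Strong
Exponential Time Hypothesis it cannot: for any $\delta>0$, an algorithm that
runs in time $s^{2-\delta}$ on inputs of size $s$ cannot always come within a
factor $2^{s/\log^5 s}$ of argmax-product, even in trees of height six over
binary variables. Six is the least height at which this happens, since for
$\delta\le 1/2$ a factor $2^{s^\delta\log s}$ is attainable in trees of height
five. In trees of height two over arbitrary finite domains the factor
$s^\delta$ is attainable, and its exponent is optimal under the same hypothesis.
\end{abstract}

\section{Introduction}

A probabilistic model is often used to make a single prediction, by completing
the observed evidence in the most probable way. This task is maximum a
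posteriori (\map) inference. Sum-product networks (\spns) \cite{PD} are designed
to make marginals cheap, but \map\ inference in them is \np-hard, and so it is
commonly approximated.

Conaty, Mau\'a and de Campos \cite{CMC} related the quality of such
approximations to the height of the network. For height two, that is, for a
mixture of $m$ product distributions, they proved that the linear-time
max-product algorithm achieves the factor $m$ and that $m^{1-\varepsilon}$ is
\np-hard. For height three and input size $s$, they proved that
$2^{s^{1-\varepsilon}}$ is \np-hard (see also \cite{MJT}), while max-product
achieves $2^s$ at any height. They also introduced argmax-product, which takes
quadratic time and can beat max-product by an exponential factor. They suggested
that it might admit a subquadratic implementation, and called for algorithms
that combine its accuracy with the speed of max-product. The experiments of Mei,
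Jiang and Tu \cite{MJT} show why this matters: argmax-product gave very good
solutions, but it was slow and timed out on one benchmark.

In this paper we give limits on both kinds of improvement: a better factor than
that of max-product, and a better running time than that of argmax-product.

We first determine the approximation threshold at height two up to a constant
factor. It is $\Theta(m/\log m)$, assuming a randomized form of
$\mathrm{FPT}\neq\mathrm{W}[1]$ and allowing arbitrary finite domains. The
reduction in \cite{CMC} starts from maximum independent set and uses one
component per vertex. It therefore also transfers the bound
$m/2^{(\log m)^{3/4+\varepsilon}}$ of Khot and Ponnuswami \cite{KP}, which
assumes that \np\ has no randomized quasi-polynomial algorithms. That route
cannot reach our bound, because independent set can be approximated within
$O(m(\log\log m)^2/\log^3 m)$ \cite{Feige}.

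We then answer the question about argmax-product in the negative, assuming the
randomized Strong Exponential Time Hypothesis (\seth). The lower bounds apply to
every subquadratic algorithm, whether or not it imitates argmax-product. The
unavoidable loss is polynomial at height two, is $2^{s^{\Theta(\delta)}}$ in
trees of heights three to five when a factor $s^\delta$ of time is saved, and is
nearly $2^s$ from height six on, however small $\delta$ is.
Table~\ref{tab:results} lists the bounds. They do not match exactly at heights
three to five.

\begin{table}[ht]\centering
\begin{tabular}{llcll}
\toprule
Compared with & Time & Height & Impossible factor & Attainable factor\\
\midrule
optimum & polynomial & $2$ & $o(m/\log m)$ & $O(m/\log m)$\\
\midrule
argmax-product & $\Ot(s^{2-\delta})$ & $2$ & $s^{\alpha}$, $\alpha<\delta$ & $s^{\delta}$\\
 & & $3$--$5$ & $2^{s^{\alpha}}$, $\alpha<\delta/2$ & $2^{s^{\delta}\log s}$\\
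 & & $\ge 6$ & $2^{s/\log^5 s}$ & $2^s$ \cite{CMC}\\
\bottomrule
\end{tabular}
\caption{Bounds for trees over arbitrary finite domains, with $0<\delta\le1/2$.
The first lower bound assumes the Clique Hypothesis and the others assume \seth\
(Definitions~\ref{def:clique} and~\ref{def:seth}). The last one holds for binary
variables.}
\label{tab:results}
\end{table}

Section~\ref{sec:spns} fixes notation and hypotheses. Section~\ref{sec:poly}
treats polynomial time, Section~\ref{sec:fast} treats subquadratic time, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Sum-Product Networks}\label{sec:spns}

Variables have finite domains, and logarithms are in base two. An \spn\ is a
rooted acyclic graph with three kinds of node. A \emph{leaf} holds a full table
of nonnegative rationals for one variable. A \emph{product node} multiplies
children whose scopes (sets of variables) are disjoint. A \emph{sum node} adds
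children of equal scope, with nonnegative rational weights. The \emph{height} is
the number of arcs on a longest path, and the \emph{size} $s$ is the length of
the binary encoding. A \emph{mixture} is a sum node whose $m$ children, its
\emph{components}, are products of leaves. (This $m$ is the $m-1$ of
\cite{CMC}.) We write $[\cdot]$ for the indicator of a condition.

We describe networks without normalizing them. After discarding nodes that are
identically zero, we can divide each node by its total mass. This gives a
normalized \spn\ and changes no ratio $S(x)/S(x')$ at any node. The sizes quoted
in our reductions are those of the normalized networks. The reductions use no
evidence. The algorithms handle evidence by shrinking the domain of each
observed variable to one value, so we do not mention it again.

\emph{Max-product} evaluates the network with sums replaced by maxima and traces
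back a maximizer. \emph{Argmax-product} \cite{CMC} computes a configuration
$\amap(T)$ for each node $T$, from the leaves up:
\begin{itemize}
\item at a leaf, it takes a most probable value;
\item at a product node, it concatenates the configurations of the children;
\item at a sum node $T$, it evaluates $T$ at the configuration of each child and
keeps the best of these \emph{candidates}.
\end{itemize}
Normalization does not affect its choices. Ties go to the first option, though
our lower bounds hold for every tie-breaking rule.

\begin{definition}
An algorithm is a \emph{$\rho$-approximation} if its output $x$ satisfies
$\rho\, S(x)\ge\max_{x'}S(x')$. It is \emph{$\rho$-competitive} if
$\rho\, S(x)\ge S(\amap(S))$. A randomized algorithm must meet the bound with
probability at least $2/3$ on every input.
\end{definition}

Repeating an algorithm and keeping the best output raises $2/3$ to any constant
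below one. Running times refer to the word RAM, and $\Ot$ hides powers of
$\log s$. A tree of bounded height can be evaluated exactly in time $\Ot(s)$,
using fast multiplication and combining the children of each node in a balanced
order. The same holds for max-product. We turn expected running times into
worst-case ones by aborting long runs, at a cost of $0.01$ in probability.

A network of height at most two that is not a mixture has a product root or a
single variable, so it splits into univariate problems. These can be solved
exactly in polynomial time, and within a total factor of two in time $\Ot(s)$
using $O(\log s)$-bit floating-point numbers. At height two we therefore
consider only mixtures.

\begin{definition}[Clique Hypothesis]\label{def:clique}
There is no constant $a$ such that, for every fixed $\kappa$, a bounded-error
randomized algorithm decides in time $O(n^a)$ whether an $n$-vertex graph has a
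$\kappa$-clique.
\end{definition}

This randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$ follows from the
randomized Exponential Time Hypothesis \cite{CHKX}.

\begin{definition}[\seth]\label{def:seth}
For every $\varepsilon>0$ there is a $w$ such that no bounded-error randomized
algorithm decides the satisfiability of $n$-variable $w$-CNF formulas in time
$O(2^{(1-\varepsilon)n})$.
\end{definition}

The hypothesis originates in \cite{IP}. By the sparsification lemma \cite{IPZ},
we may assume that the formulas have $O(n)$ clauses.

\section{Complexity Results}\label{sec:poly}

We begin with the lower bound for mixtures.

\begin{theorem}\label{thm:hard}
Under the Clique Hypothesis, there is no randomized polynomial-time
$o(m/\log m)$-approximation for \map\ in mixtures of $m$ components over
arbitrary finite domains, even if the network is a tree.
\end{theorem}

In the reduction each variable selects an edge of a graph. It must select that
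edge outside a clique-free graph of its own, which the edges of a clique always
make possible. If every small clique-free set of edges lies inside one of these
graphs, then a configuration that avoids cliques must use many different edges.

This covering idea comes from Guruswami and Ren \cite{GR}, who use it for
parameterized set cover (see also \cite{LZ}). They cover the sets of $C$ edges
by hashing, at a cost of $2^{O(C\log C)}$. That would lose a factor
$\log\log m$ here, so we bring the cost down to $2^{O(C)}$ for sparse sets. The
next lemma is related to the universal graphs of H\"aggkvist and Hell \cite{HH}
for bounded degree, and it separates vertices by random sets as in \cite{HW}.

Call a graph \emph{$d$-sparse} if every $t$ of its vertices span at most $dt$
edges, for all $t$. We identify a set of edges with the graph that it forms.

\begin{lemma}\label{lem:cover}
Fix integers $\kappa\ge3$ and $d\ge1$. There is an integer $c\ge1$ with the
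following property. Given a finite set $V$, one can sample in expected time
$O(|V|^3)$ a graph $F$ on $V$ that never has a $\kappa$-clique, such that
$\pr(Y\subseteq F)\ge2^{-ct}$ for every $d$-sparse graph $Y$ on $t$ vertices of
$V$ with no $\kappa$-clique.
\end{lemma}

\begin{proof}
Let $M$ be a square, possibly empty, matrix of nonnegative integers. Two indices
$a,b$, possibly equal, are \emph{separated} if $M_{ab}>0$ and $M_{ba}>0$. Call
$M$ \emph{admissible} if every sequence of $\kappa-1$ indices has two positions
that hold separated indices. A \emph{record} $(r,I,M)$ consists of a positive
integer $r$, called the rank, a finite set $I$ of positive integers, and an
admissible matrix $M$. We write records in unary over four letters: a tally, two
separators and an end mark.

\emph{Sampling.} Let $B_1,B_2,\dots$ be independent uniformly random subsets of
$V$. Independently for each $v\in V$, draw uniformly random letters up to the
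first end mark. If the word is not a record, then $v$ is isolated in $F$.
Otherwise, call the record $(r_v,I_v,M^v)$. A vertex $u$ \emph{fits} index $a$
of a matrix $M$ if, for every index $b$,
\[
M_{ab}>0\ \Rightarrow\ M_{ab}\in I_u
\qquad\text{and}\qquad
M_{ba}>0\ \Rightarrow\ u\in B_{M_{ba}} .
\]
Draw an arc $v\to u$ if $r_v<r_u$, if $u\notin B_i$ for all $i\in I_v$, and if
$u$ fits some index of $M^v$. Let $F$ be the underlying undirected graph. Word
lengths have geometric tails, and only the sets $B_i$ named in some record have
to be drawn, which gives the running time.

\emph{No cliques.} Suppose that $F$ has a $\kappa$-clique, and let $v$ be its
vertex of least rank. Each of the other $\kappa-1$ vertices fits an index of
$M^v$. By admissibility, two of them, $u$ and $u'$, fit separated indices $a$
and $b$. For $i=M^v_{ab}$ we have $i\in I_u$ and $u'\in B_i$, so there is no arc
$u\to u'$. By symmetry there is no arc $u'\to u$, a contradiction.

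\emph{Containment.} Fix $Y$ and put $\Delta=4d$. In any induced subgraph of $Y$,
at least half of the vertices have degree at most $\Delta$. Among those there is
an independent set containing at least a fraction $1/(2\Delta+2)$ of the
subgraph's vertices. Remove such a set from $Y$ and give it rank $1$, remove
another from the remainder and give it rank $2$, and so on. The number of
remaining vertices falls geometrically, so the ranks add up to at most
$(2\Delta+2)t$. Adjacent vertices have different ranks, and the set $N^+(v)$ of
neighbors of $v$ with higher rank has at most $\Delta$ elements.

For vertices $u,u'$ of $Y$ that are equal or nonadjacent, let $i(u,u')$ be the
least $i$ such that $u'\in B_i$ and $B_i\cap N^+(u)=\emptyset$. This is a
geometric random variable with mean at most $2^{\Delta+1}$. Given the sets
$B_i$, we define a \emph{target record} for each vertex of $Y$. Its rank is the
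one just assigned. If $N^+(v)=\{u_1,\dots,u_h\}$, put
\[
M^v_{ab}=\begin{cases}0&\text{if } u_au_b\in Y,\\ i(u_a,u_b)&\text{otherwise.}\end{cases}
\]
Whenever the second case applies, insert $i(u_a,u_b)$ into $I_{u_a}$. The sets
$I_u$ have no other elements. The matrix $M^v$ is admissible, because its
diagonal is positive and $N^+(v)$ contains no $(\kappa-1)$-clique of $Y$.

Suppose that all vertices of $Y$ draw their target records, and let
$u_a\in N^+(v)$. Then $r_v<r_{u_a}$. Every $i\in I_v$ has the form $i(v,\cdot)$,
so $u_a\notin B_i$. Finally, $u_a$ fits index $a$ of $M^v$ by construction. Thus
$v\to u_a$ is an arc, and $Y\subseteq F$.

Let $L$ be the total length of the target records, which is a function of the
sets $B_i$. There are at most $\Delta^2t$ matrix entries, each with mean at most
$2^{\Delta+1}$, and each is copied into at most one set $I_u$. Hence
$\mathbb{E}L\le c't$ for an integer $c'$ that depends only on $d$. Jensen's
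inequality gives $\pr(Y\subseteq F)\ge\mathbb{E}\,4^{-L}\ge4^{-c't}$.
\end{proof}

We now turn these graphs into components. Let $G=(V,E)$ have at least one edge,
let $\kappa,d,c$ be as in Lemma~\ref{lem:cover}, and let $C$ be a positive
integer. Put
\[
U=\bigl\lceil 4^{cC}\,(C\ln(|E|+1)+5)\bigr\rceil ,
\qquad K=\lceil2\log|E|\rceil+14 .
\]
Sample independent graphs $F_1,\dots,F_U$ by Lemma~\ref{lem:cover}, and take $U$
variables with domain $E$. For $Z\subseteq E$ define the product of leaves
\[
J_Z(x)=\prod_{j=1}^U\,[x_j\in Z\setminus F_j].
\]
Write $Y(x)=\{x_1,\dots,x_U\}$ for the set of edges that $x$ uses. For a
$\kappa$-clique $Q$ of $G$, let $x(Q)$ be the configuration whose $j$th
coordinate is the first edge of $Q$ outside $F_j$. Then
\begin{equation}\label{eq:complete}
Q\subseteq Z\quad\Longrightarrow\quad J_Z(x(Q))=1 .
\end{equation}
We choose the sets $Z$ at random, in the spirit of randomized graph products
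\cite{BS}.

\begin{lemma}\label{lem:boxes}
Let $0<p\le1/2$ satisfy $p^{C/2}\le1/m$. Form $Z_1,\dots,Z_m$ by putting each
edge in each set independently with probability $p$. With probability at least
$0.98$, the following holds for all $x$ with $\sum_iJ_{Z_i}(x)\ge K$: the set
$Y(x)$ has fewer than $C$ edges, and if it is $d$-sparse then it contains a
$\kappa$-clique.
\end{lemma}

\begin{proof}
The probability that some $K$ of the sets have $C$ edges in common is at most
\[
m^K|E|^Cp^{KC}\le|E|^Cp^{KC/2}\le(|E|\,2^{-K/2})^C\le2^{-7}.
\]
There are at most $(|E|+1)^C$ sets of at most $C$ edges, and each has at most
$2C$ vertices. If such a set is $d$-sparse and has no $\kappa$-clique, it lies
in any given $F_j$ with probability at least $4^{-cC}$. By the choice of $U$,
with probability at least $1-e^{-5}$ every such set lies in some $F_j$.

Assume that neither failure occurs, and let $\sum_iJ_{Z_i}(x)\ge K$. Then $Y(x)$
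is contained in $K$ of the sets $Z_i$, so $|Y(x)|<C$. Also $x_j\notin F_j$ for
all $j$, so $Y(x)$ lies in no $F_j$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that there is a polynomial-time $\rho(m)$-approximation with
$\rho(m)=o(m/\log m)$. Replacing $\rho(m)$ by $\max_{m'\le m}\rho(m')$, we may
assume that $\rho$ is nondecreasing. Fix $\kappa\ge3$, put $k=\binom\kappa2$ and
$d=3k$, and let $n$ be large in terms of $\kappa$. Call an $n$-vertex graph
\emph{locally sparse} if all its subgraphs on at most $2\log n$ vertices are
$d$-sparse.

We first detect $\kappa$-cliques in a locally sparse graph $G$ with at least one
edge. Apply Lemma~\ref{lem:boxes} with
\[
C=2\lfloor(\log n)/(4c)\rfloor,\qquad m=2^{C/2},\qquad p=1/2,
\]
and let $S=\sum_iJ_{Z_i}$. If $S$ is identically zero, we reject. We have
$m\le n^{1/4}$ and $U=O(n\log^2n)$. After normalization, table entries have
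$O(\log n)$ bits and weights have $O(U\log n)$ bits. So $S$ has size $O(n^4)$
and is built in time $O(n^5)$. Moreover, $K\le5\log n\le25c\log m$.

Suppose that $G$ has no $\kappa$-clique. Any set of fewer than $C$ edges of $G$
is $d$-sparse, so Lemma~\ref{lem:boxes} gives $\max_xS(x)<K$ with probability at
least $0.98$. Suppose instead that $G$ has a $\kappa$-clique $Q$. The number of
sets $Z_i$ that contain $Q$ is binomial with mean $2^{-k}m$. By
\eqref{eq:complete}, $S(x(Q))\ge2^{-k-1}m$ with probability $1-o(1)$. A
successful run of the approximation then returns a value of at least
$2^{-k-1}m/\rho(m)$, which exceeds $25c\log m\ge K$ for large $n$. Comparing the
returned value with $K$ is thus a bounded-error test. A majority vote over
$O(\log n)$ runs reduces its error to $n^{-2}$.

Now let $G_0$ be any graph on $n$ vertices. Obtain $G$ by keeping each edge
independently with probability $\pi=2^{-\lfloor(\log n)/k\rfloor}$, so that
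$n^{-1/k}\le\pi\le2n^{-1/k}$. A given $\kappa$-clique survives with probability
at least $1/n$. The probability that $G$ is not locally sparse is at most
\[
\sum_{1\le t\le2\log n}n^t\binom{\binom t2}{dt}\pi^{dt}
\le\sum_{1\le t\le2\log n}\bigl(n(t\pi)^d\bigr)^t
\le\sum_{t\ge1}\Bigl(\frac{(4\log n)^d}{n^2}\Bigr)^t=o(1/n).
\]
Run the test on $3n$ independent samples $G$, and accept if some run accepts.
The error probability is at most $e^{-3}+o(1)$. The exponent of the running time
does not depend on $\kappa$, contrary to the Clique Hypothesis.
\end{proof}

The next result matches Theorem~\ref{thm:hard}. It splits the instance into
groups of logarithmic size, as Halld\'orsson does for hereditary problems
\cite{Hall}. Each group is handled by discretizing the Gibbs variational
principle.

\begin{theorem}\label{thm:alg}
For every integer $t\ge1$, \map\ in mixtures has a deterministic
$2\lceil m/t\rceil$-approximation with running time $8^ts^{O(1)}$. In
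particular, for each fixed $\varepsilon>0$ the factor $2+\varepsilon m/\log m$
is attainable in polynomial time (for $m\ge2$).
\end{theorem}

\begin{proof}
We may assume that $t\le m$. Write $S=f_1+\dots+f_m$, with the weights absorbed
into the components, and split the terms into $\lceil m/t\rceil$ groups of at
most $t$. The sum of some group has maximum at least
$\max_xS(x)/\lceil m/t\rceil$. It therefore suffices to maximize the sum $g$ of
each group within a factor of two, and to return the best configuration found.

Consider all nonzero vectors $a$ of nonnegative integers, indexed by the group,
with $\sum_ia_i\le2t$. There are at most $\binom{3t}{t}\le8^t$ of them. For each
one, find a configuration $x^a$ that maximizes $\prod_{i:a_i>0}f_i(x)^{a_i}$.
This function factorizes over the variables, so that takes polynomial time.

Let $x^*$ maximize $g$, and assume that $g(x^*)>0$. Put $q_i=f_i(x^*)/g(x^*)$
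and $a_i=\lfloor2tq_i\rfloor$. Then $t\le\sum_ia_i\le2t$, so the numbers
$r_i=a_i/\sum_ja_j$ satisfy $r_i\le2q_i$. With $i$ ranging over the indices that
have $a_i>0$, the weighted AM--GM inequality and the choice of $x^a$ give
\[
g(x^a)\ge\prod_i\Bigl(\frac{f_i(x^a)}{r_i}\Bigr)^{r_i}
\ge\prod_i\Bigl(\frac{f_i(x^*)}{r_i}\Bigr)^{r_i}
=g(x^*)\prod_i\Bigl(\frac{q_i}{r_i}\Bigr)^{r_i}\ge\frac{g(x^*)}2 .
\]
For the last claim, take $t=\lceil(2/\varepsilon)\log m\rceil$.
\end{proof}

\section{Running Time Results}\label{sec:fast}

We now compare subquadratic algorithms with argmax-product. All networks in this
section are trees. Showing that $\amap(S)$ is hard to compute would not be
enough, since a fast algorithm might find some other configuration that is just
as good. Our reductions therefore make $S(\amap(S))$ large when a formula is
satisfiable, and make \emph{every} value of $S$ small when it is not. They split
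the variables of the formula in two and list the assignments of each part,
following Williams \cite{Wil}.

\begin{lemma}\label{lem:seth}
Fix $w$ and rationals $0<2\eta<\beta<1$, and let
$R=2^{\lceil n/(2-\beta)\rceil}$. Given a $w$-CNF formula $\phi$ with $n$
variables, $n$ large, a randomized algorithm builds in time $O(R^{1+\eta})$ a
mixture $S$ and a positive number $K$ such that, with probability at least
$0.9$:
\begin{itemize}
\item if $\phi$ is unsatisfiable, then $\max_xS(x)\le K$;
\item if $\phi$ is satisfiable, then $S(\amap(S))>R^{\beta-2\eta}K$.
\end{itemize}
\end{lemma}

\begin{proof}
Write assignments as $(a,b)$, where $a$ has $\log R$ bits. There are at most
$R^{1-\beta}$ choices of $b$. Divide the variables of $a$ into $r$ nearly equal
blocks, where $r$ is a large constant.

Define a graph $G=(V,E)$ as follows. A vertex is a pair $(T,u)$, where $T$ is a
set of $w$ blocks and $u$ assigns the variables in these blocks. Two vertices
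are adjacent if their sets $T$ differ and their assignments agree on the common
variables. For $\kappa=\binom rw$, the $\kappa$-cliques are exactly the graphs
$Q_a$ formed by the restrictions of a single assignment $a$. Say that $b$
\emph{allows} $(T,u)$ if the partial assignment $(u,b)$ falsifies no clause, and
let $E_b$ be the set of edges with both ends allowed by $b$. Each clause meets
at most $w$ blocks, so $Q_a\subseteq E_b$ if and only if $(a,b)$ satisfies
$\phi$. Since $|V|=O(R^{w/r})$, we can choose $r$ so that $\kappa\ge3$ and
$|V|^3=O(R^{\eta/2})$.

Put $k=\binom\kappa2$, $p=2^{-\lceil(\eta\log R)/k\rceil}$ and
$C=d=\lceil4k/\eta\rceil$. Draw $\lceil R^\beta\rceil$ sets $Z_{b,i}$ for each
$b$, as in Lemma~\ref{lem:boxes}. That lemma applies, because there are at most
$2R$ sets and $p^{C/2}\le R^{-2}$. Here $U$ and $K$ are $O(n)$. Let $\mathcal P$
be the set of configurations $x(Q_a)$, without repetitions, and define
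\[
S(x)=\sum_{y\in\mathcal P}[x=y]+\sum_{b,i}J_{Z_{b,i}\cap E_b}(x).
\]
There are at most $3R$ components, each of size $|E|\,n^{O(1)}$, so the time
bound holds.

Let $\phi$ be unsatisfiable, and assume the conclusion of Lemma~\ref{lem:boxes}.
Suppose that the second sum is at least $K$ at some $x$. As
$J_{Z\cap E_b}\le J_Z$, the set $Y(x)$ has fewer than $C=d$ edges. It is
therefore $d$-sparse and contains some $Q_a$. But $Y(x)\subseteq E_b$ for some
$b$, so $(a,b)$ satisfies $\phi$, a contradiction. Hence $S\le1+(K-1)$.

Let $(a,b)$ satisfy $\phi$. The number of indices $i$ with
$Q_a\subseteq Z_{b,i}$ is binomial with mean at least $2^{-k}R^{\beta-\eta}$. By
\eqref{eq:complete}, with probability $1-o(1)$,
\[
S(x(Q_a))\ge2^{-k-1}R^{\beta-\eta}>R^{\beta-2\eta}K .
\]
Finally, $x(Q_a)$ is a candidate at the root, since it is the only mode of a
component.
\end{proof}

Lower bounds for heights two and three follow. The second amplifies the gap by
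independent copies, as in \cite{PaD,CMC}.

\begin{theorem}\label{thm:low}
Assume \seth, and let $0<\delta\le1$. Over arbitrary finite domains, no
randomized algorithm with running time $\Ot(s^{2-\delta})$ is
\begin{enumerate}
\item[(i)] $s^\alpha$-competitive in trees of height two, for any fixed
$0\le\alpha<\delta$;
\item[(ii)] $2^{s^\alpha}$-competitive in trees of height three, for any fixed
$0\le\alpha<\delta/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\beta\in(\alpha,\delta)$, and then $\eta>0$ so small that
\[
(1+\eta)\alpha<\beta-2\eta
\qquad\text{and}\qquad
(1+\eta)(2-\delta)<2-\beta .
\]
Run the algorithm on the mixture of Lemma~\ref{lem:seth}. By the first
inequality, for large $n$ and with bounded error, the value of its output
exceeds $K$ exactly when $\phi$ is satisfiable. Since $R^{2-\beta}=O(2^n)$, the
second inequality bounds the total time by $O(2^{(1-\varepsilon)n})$ for some
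$\varepsilon>0$ independent of $w$. This contradicts \seth.

(ii) Choose $\theta>0$ with $\alpha<\theta/(1+\theta)<\delta/2$. Then
$(1+\theta)\alpha<\theta$ and $(1+\theta)(2-\delta)<2$. So there are small
$0<2\eta<\beta<1$ with
\[
(1+\theta+2\eta)\alpha<\theta
\qquad\text{and}\qquad
(1+\theta+2\eta)(2-\delta)<2-\beta .
\]
Multiply $q=\lceil R^\theta\rceil$ copies of one mixture from
Lemma~\ref{lem:seth}, on disjoint sets of variables. The result has height three
and size $s=O(R^{1+\theta+2\eta})$. Assume that the conclusion of the lemma
holds. If $\phi$ is unsatisfiable, all values are at most $K^q$. If $\phi$ is
satisfiable, argmax-product obtains more than $(2K)^q$. As $s^\alpha<q$ for
large $n$, we reach a contradiction as in (i).
\end{proof}

With $\delta=1$, part (i) shows that a near-linear-time algorithm can fall short
of argmax-product by a factor $s^{1-\varepsilon}$ already in mixtures. The whole
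trade-off in (i) is tight, and sampling achieves it.

\begin{theorem}\label{thm:sample}
For $0<\delta\le1$, there is a randomized $s^\delta$-competitive algorithm with
running time $\Ot(s^{2-\delta})$ for trees of height two.
\end{theorem}

\begin{proof}
We may assume that $s$ is large and that $S=f_1+\dots+f_m$ is a mixture. Let
$x^i$ be the candidate of component $i$, which maximizes $f_i$. Put
$\lambda=\max_if_i(x^i)$ and $A=\max_jS(x^j)=S(\amap(S))$. Let $p$ be a power of
two between $100s^{-\delta}\ln s$ and $200s^{-\delta}\ln s$. Sample each
component independently with probability $p$, and let $g$ be the sum of the
sampled components. Return the better of two candidates: one that attains
$\lambda$, and one that maximizes $g(x^j)$. The sample has expected size at most
$ps$, so the expected time is $\Ot(s+mps)=\Ot(s^{2-\delta})$.

If $A\le s^\delta\lambda$, the first candidate is good enough. Otherwise
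$\mu=pA/\lambda\ge100\ln s$. Each $g(x^j)/\lambda$ is a sum of independent
variables in $[0,1]$, and its mean is $\mu S(x^j)/A$. We apply the Chernoff
bounds. If $S(x^j)=A$, this sum is at most $3\mu/4$ with probability at most
$e^{-\mu/32}$. If $S(x^j)\le A/2$, it is at least $3\mu/4$ with probability at
most $e^{-\mu/24}$. Both bounds are below $s^{-3}$. So with probability
$1-o(1)$ the second candidate has value at least $A/2\ge A/s^\delta$.
\end{proof}

Part (ii) of Theorem~\ref{thm:low} has the right form up to height five: the
logarithm of the loss can be held to a power of $s$ that vanishes with $\delta$.

\begin{theorem}\label{thm:five}
For $0<\delta\le1/2$, there is a deterministic $2^{s^\delta\log s}$-competitive
algorithm with running time $\Ot(s^{2-\delta})$ for trees of height at most
five.
\end{theorem}

\begin{proof}
Let $\tau=s^{1-\delta}$. Call a variable \emph{heavy} if it occurs in more than
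$\tau$ leaves, and \emph{light} otherwise. There are at most $s^\delta$ heavy
variables. We will list a few possibilities for the light part of $\amap(S)$,
and complete each of them by max-product.

Call a sum node \emph{costly} if it has more than $\tau$ children and more than
one variable. A costly node has height at least two, and all its variables are
heavy. Any other sum node has at most $\tau$ distinct candidates. Indeed, if it
has a single variable with $D$ values and has $t$ children, then $tD\le s$, so
$\min(t,D)\le\sqrt s\le\tau$. Subtrees rooted at the same depth are disjoint.
Hence in total time $\Ot(\tau s)$ we can compute $\amap(T)$ for all nodes $T$
whose subtree has no costly node.

Call $T$ \emph{settled} if its subtree has no costly node, if all its variables
are heavy, or if it is a product of settled nodes. For a settled node we know
the light part of $\amap(T)$. Every sum node $T$ of height at most three is
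settled: a costly node in its subtree must be $T$ or a child of $T$, and then
all variables of $T$ are heavy. Leaves are settled too. By induction, so is
every product node of height at most four.

Descend from the root through product nodes only. This writes $S$ as a product
of leaves and sum nodes, which argmax-product treats independently. Leaves are
solved exactly. Let $T$ be one of the sum nodes, and let $h$ be the number of
its heavy variables. It suffices to find $x$ with $s^h\,T(x)\ge T(\amap(T))$.

Descend from $T$ through sum nodes only, and let $T_1,\dots,T_t$ be the product
nodes and leaves so reached. They have height at most four, so they are settled,
and $\amap(T)$ is one of the $\amap(T_i)$. They are disjoint subtrees with the
same scope as $T$. If $T$ has a light variable, it follows that $t\le\tau$. If
it has none, the light part is empty. In both cases we have a list of at most
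$\tau$ assignments $y$ of the light variables, one of which agrees with
$\amap(T)$.

For each listed $y$, replace the maximal subtrees of $T$ that have no heavy
variable by their values at $y$. Expanding the remaining tree by distributivity
writes $T(y,z)$ as a sum of nonnegative terms, where $z$ assigns the heavy
variables. A term contains one leaf for each heavy variable. Because the network
is a tree, these leaves determine the term, so there are at most $s^h$ terms.
Max-product finds the $z$ that maximizes the largest term, and this $z$
satisfies $s^h\,T(y,z)\ge\max_{z'}T(y,z')$. We keep the best pair $(y,z)$. Over
all nodes $T$ and all listed $y$, this takes time $\Ot(\tau s)$.
\end{proof}

One more level removes the trade-off altogether. At height six, argmax-product
can solve a hard search problem on a few variables and then copy the answer to
many variables, where a correct answer earns an exponential reward.

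\begin{theorem}\label{thm:six}
Assume \seth. For no $\delta>0$ is there a randomized
$2^{s/\log^5s}$-competitive algorithm with running time $\Ot(s^{2-\delta})$,
even for trees of height six over binary variables.
\end{theorem}

\begin{proof}
We may assume that $\delta\le1$. Let $\phi$ be a $w$-CNF formula with an even
number $n$ of variables and with $\ell$ clauses, where $3\le\ell=O(n)$. Put
$R=2^{n/2}$, and write assignments as pairs $(a,b)$ of halves. Call $a$
\emph{extendable} if some $(a,b)$ satisfies $\phi$.

We first isolate a solution, as in \cite{VV}. Let $B$ contain all second halves,
and let $A$ contain each first half independently with probability $2^{-i}$. If
there are $e\ge1$ extendable halves, some $i\in\{1,\dots,n/2+1\}$ has
$1/4<e2^{-i}\le1/2$. For that $i$, the set $A$ contains exactly one extendable
half with probability at least $e2^{-i}(1-e2^{-i})\ge3/16$. We then call $A$
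\emph{isolating}. We run the construction below a constant number of times for
each $i$, skipping the runs in which $A$ is empty. In every product, a variable
of the scope that is not mentioned gets the constant leaf $1$.

\emph{Searching.} Take $n/2+\ell$ binary variables. For $a\in A$, let $\omega_a$
be the configuration that consists of $a$ followed by one bit for each clause,
equal to $1$ if $a$ satisfies that clause. For $b\in B$, let $D_b$ be the
product of leaves indicating that every clause not satisfied by $b$ has bit $1$.
Thus $D_b(\omega_a)=1$ if and only if $(a,b)$ satisfies $\phi$. Let
$\bar a\in\{0,\dots,R-1\}$ be $a$ read as an integer, and define the mixture
\[
N_A(\omega)=\sum_{a\in A}\bigl(2R(R+1)+2\bar a\bigr)[\omega=\omega_a]
+2R\sum_{b\in B}D_b(\omega).
\]
If $a$ has $\nu(a)$ satisfying partners in $B$, then
$N_A(\omega_a)=2R(R+1+\nu(a))+2\bar a$. These values are distinct even integers,
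and all other values of $N_A$ are at most $2R^2$. So $N_A$ has a unique
maximizer, which wins by at least $2$. It is a point $\omega_a$ with the largest
$\nu(a)$. It is also a candidate, so argmax-product finds it.

Define $N_B$ in the same way, with the roles of $A$ and $B$ exchanged. Let $a^*$
and $b^*$ be the halves contained in the maximizers of $N_A$ and $N_B$, and put
$z^*=(a^*,b^*)$. If $A$ is isolating, then $a^*$ is its extendable element, and
$b^*$ has a satisfying partner in $A$, which must be $a^*$. In that case $z^*$
satisfies $\phi$.

\emph{Copying.} For $j=1,\dots,n$, let $N_j$ be a copy of $N_A$ (if $j\le n/2$)
or of $N_B$ (otherwise) on a fresh vector of variables $W_j$. Let $X_j$ be the
coordinate of $W_j$ that stands for the $j$th variable of $\phi$. Take further
fresh variables $Y_j=(Y_{j1},\dots,Y_{jR})$, and define
\[
G_j=\sum_{\sigma\in\{0,1\}}\Bigl(N_j(W_j)\prod_{t=1}^R[Y_{jt}=\sigma]
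+[X_j=\sigma]\prod_{t=1}^R[Y_{jt}=\sigma]\Bigr).
\]
This is a sum node with four product children. We write out $N_j$ twice, so that
$G_j$ is a tree of height four. If all entries of $Y_j$ equal $\sigma$, its
value is $N_j(W_j)+[X_j=\sigma]$. If they are not all equal, its value is zero.
The maximizer $\omega^*$ of $N_j$ wins by at least $2$, so the unique maximizer
of $G_j$ has $W_j=\omega^*$ and $Y_j=(z_j^*,\dots,z_j^*)$. This is the candidate
of one of the children, and so it equals $\amap(G_j)$.

Put $P=\prod_jG_j$. In $\amap(P)$, the vector $(Y_{1t},\dots,Y_{nt})$ equals
$z^*$ for every $t$.

\emph{Rewarding.} Let $H(z)$ count the clauses satisfied by $z$. As in
\cite{CMC}, $H$ is a mixture with one component for each clause and each
satisfying assignment of that clause's variables. Define
\[
S=P+\prod_{t=1}^RH(Y_{1t},\dots,Y_{nt}).
\]
This is a tree of height six. If $A$ is isolating, then
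\[
S(\amap(S))\ge S(\amap(P))\ge\ell^R .
\]
We always have $P\le(9R^2)^n=2^{O(n^2)}$. So if $\phi$ is unsatisfiable and $n$
is large, then for every choice of $A$,
\[
\max_xS(x)\le2^{O(n^2)}+(\ell-1)^R\le2(\ell-1)^R .
\]
The ratio of the two bounds is at least
$\frac12\exp(R/\ell)=2^{\Omega(R/n)}$.

The tree has $O(Rn^2)$ nodes. After normalization, the two weights at the root
have $O(Rn)$ bits, and every other number and every node name has $O(n)$ bits.
Hence $R\le s=O(Rn^3)$, and $s/\log^5s=O(R/n^2)$. For large $n$, the factor
$2^{s/\log^5s}$ is therefore smaller than the ratio above. We accept $\phi$ if
in some run the algorithm returns a value above $2(\ell-1)^R$. This decides
satisfiability with bounded error in time $2^{(1-\delta/2)n}n^{O(1)}$, contrary
to \seth.
\end{proof}

Finally, argmax-product does not always dominate max-product, contrary to the
first assertion of \cite[Theorem~5]{CMC}. Let $X$ take values in $\{0,1,2\}$,
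and let $S=T_1+T_2$, where $T_i=3[X=0]+2[X=i]+2[X=i]$ is a sum of three leaves.
Then $\amap(T_i)=i$, so $S(\amap(S))=4$. Max-product returns $0$, and $S(0)=6$.
A product of $q$ independent copies turns the ratio into $(3/2)^q$. Our results
do not depend on that assertion. They also hold when the benchmark is the better
of the two algorithms, since our algorithms can run max-product as well.

\section{Conclusion}\label{sec:conclusion}

For mixtures over arbitrary finite domains, polynomial time improves the
guarantee of max-product by a logarithmic factor, and under the Clique
Hypothesis by no more. Under \seth, the quadratic running time of argmax-product
is essentially necessary for its accuracy. In trees, the worst-case price of
saving a factor $s^\delta$ of time is $s^{\delta}$ at height two (up to an
arbitrarily small change in the exponent), $2^{s^{\Theta(\delta)}}$ at heights
three to five, and more than $2^{s/\log^5s}$ at height six.

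Two questions remain. Our lower bounds at heights two and three use large
domains, and we do not know the threshold for mixtures over binary variables. At
heights three to five, the exponent of $s$ in the logarithm of the loss lies
between $\delta/2$ and $\delta$, and we have not determined it.

\begin{thebibliography}{99}\small
\bibitem{BS} P.~Berman and G.~Schnitger. On the complexity of approximating the
independent set problem. \emph{Information and Computation}, 96, 1992.
\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia. Strong computational
lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72,
2006.
\bibitem{CMC} D.~Conaty, D.~D. Mau\'a and C.~P. de Campos. Approximation
complexity of maximum a posteriori inference in sum-product networks.
\emph{UAI}, 2017. arXiv:1703.06045.
\bibitem{Feige} U.~Feige. Approximating maximum clique by removing subgraphs.
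\emph{SIAM J. Discrete Math.}, 18, 2004.
\bibitem{GR} V.~Guruswami and X.~Ren. Almost optimal FPT inapproximability for
$k$-SetCover. arXiv:2609.19685, 2026.
\bibitem{HH} R.~H\"aggkvist and P.~Hell. Universality of $A$-mote graphs.
\emph{European J. Combin.}, 14, 1993.
\bibitem{Hall} M.~M. Halld\'orsson. Approximations of weighted independent set
and hereditary subset problems. \emph{J. Graph Algorithms Appl.}, 4, 2000.
\bibitem{HW} J.~H{\aa}stad and A.~Wigderson. The randomized communication
complexity of set disjointness. \emph{Theory of Computing}, 3, 2007.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.}, 62, 2001.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have
strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{KP} S.~Khot and A.~K. Ponnuswami. Better inapproximability results for
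MaxClique, chromatic number and Min-3Lin-Deletion. \emph{ICALP}, 2006.
\bibitem{LZ} B.~Lin and X.~Zheng. Near-logarithmic inapproximability of
parameterized set cover. arXiv:2609.19623, 2026.
\bibitem{MJT} J.~Mei, Y.~Jiang and K.~Tu. Maximum a posteriori inference in
sum-product networks. \emph{AAAI}, 2018. arXiv:1708.04846.
\bibitem{PaD} J.~D. Park and A.~Darwiche. Complexity results and approximation
strategies for MAP explanations. \emph{J. Artif. Intell. Res.}, 21, 2004.
\bibitem{PD} H.~Poon and P.~Domingos. Sum-product networks: a new deep
architecture. \emph{UAI}, 2011.
\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique
solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction
and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\end{thebibliography}

\end{document}
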